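\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\gmax}{g^{\max}}
\newcommand{\gave}{g^{\mathrm{ave}}}
\newcommand{\up}[1]{\left\lceil #1\right\rceil_\eta}
\newcommand{\Pmn}{\ensuremath{\mathrm{P}^{\max}_{\mathrm{no\ return}}}}
\newcommand{\Pan}{\ensuremath{\mathrm{P}^{\mathrm{ave}}_{\mathrm{no\ return}}}}
\newcommand{\Pmr}{\ensuremath{\mathrm{P}^{\max}_{\mathrm{return}}}}
\newcommand{\Pavr}{\ensuremath{\mathrm{P}^{\mathrm{ave}}_{\mathrm{return}}}}

\title{Scheduling a one-way shuttle service by rounding up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Users reach a terminal according to a known demand and leave it in shuttles of limited capacity. Daudet and Meunier showed how to compute schedules whose waiting time is almost minimum. We give short proofs of their theorems. The main observation is that a schedule can be rounded up to a small grid in such a way that it stays feasible and no user leaves much later. This also reduces the error from $O(S^2/M)$ to $O(1/M)$, where $S$ is the number of shuttles and $M$ the accuracy parameter, and removes the assumptions on the derivative of the demand. An additional exchange argument covers a case they left open: the average waiting time when shuttles return.
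\end{abstract}

\maketitle

\section{Introduction}

Trucks that cross the Channel by the tunnel queue in a terminal until a shuttle takes them. When the demand can be forecast, the operator would like to choose the departures so that this wait is short.

Dispatching problems of this kind go back at least to Newell~\cite{Ne} and Hurdle~\cite{Hu}, who described optimal dispatch rates. Daudet and Meunier~\cite{DM} considered individual departures, with a loading time proportional to the load, and proved three approximation theorems. The central one, their Theorem~2, concerns the average waiting time of a fleet that makes a single trip. The other two concern the maximum waiting time, without and with return. We know of no other proofs of these results. Numbering and comparisons refer to the arXiv version of~\cite{DM}.

Their proof of Theorem~2 first shows, by perturbing an optimal solution, that shuttles need not wait once loaded. It then uses a mean value theorem for semicontinuous functions to map such a solution to a path in a graph. A path may violate the constraints, so the shortest one has to be repaired, and two further lemmas check the feasibility and the cost of the repair. Their Theorem~3 follows the same plan.

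The proof given here needs none of these steps. We record the departure time in the vertices of the graph, so that every walk is a feasible schedule as it stands. We also round the cumulative loads \emph{up}, so that every user boards the same shuttle as before or an earlier one. The error analysis is then one inequality, valid for each user separately.

The ingredients have precedents. Rounding followed by dynamic programming is a classical way to design approximation schemes, see for instance Sahni~\cite{Sa}. For a step demand and no loading time, Daudet and Meunier~\cite[Proposition~4]{DM} already round loads up to values of the demand shifted by multiples of the capacity, and similar sets occur in lot sizing~\cite{FK}. Our contribution is to notice that this device handles every demand and every loading time, once the demand is sampled and a uniform grid is added.

\section{Model}

\subsection{The problems}
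There are $S$ shuttles of capacity $C>0$. Users are infinitesimal and are served in order of arrival. The loading of a shuttle can start only when all its users are present, and it lasts $\nu x$ for a load $x$, where $\nu\geq0$. In \Pmn{} and \Pan{}, each shuttle leaves once. In \Pmr{} and \Pavr{}, the shuttles leave in cyclic order, and each is available again a time $\pi$ after its departure. The superscript tells whether the maximum or the average waiting time is minimized.

\subsection{The demand}
Let $D(t)$ be the amount of users who have arrived by time $t\in[0,T]$. As in~\cite{DM}, the function $D$ is nonnegative, nondecreasing and upper semicontinuous, hence right-continuous, and $N=D(T)$ is positive. Put $D(t)=N$ for $t>T$. For $y\in[0,N]$, define
\[
\bar\tau(y)=\inf\{t\geq0\colon D(t)\geq y\}\qquad\text{and}\qquad\tau(y)=\inf\{t\geq0\colon D(t)>y\},
\]
except that $\tau(N)=T$. These functions are nondecreasing, $\bar\tau\leq\tau\leq T$, and $\tau(y)\leq\bar\tau(y')$ when $y<y'$. Right-continuity gives, for $t\geq0$,
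\begin{equation}\label{eq:inv}
\bar\tau(y)\leq t\iff y\leq D(t).
\end{equation}

\subsection{Mathematical model}
A solution $(\dd,\yy)$ consists of departure times $d_j$ and cumulative loads $y_j\in[0,N]$. We set $y_0=0$ and write $x_j=y_j-y_{j-1}$ for the load of the $j$th departure. The constraints are
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{(i)}&0\leq x_j\leq C,&\\
\text{(ii)}&d_j\geq d_{j-1}&\text{if }j\geq2,\\
\text{(iii)}&d_j\geq\bar\tau(y_j)+\nu x_j,&\\
\text{(iv)}&d_j\geq d_{j-S}+\pi+\nu x_j&\text{if }j>S.
\end{array}
\]
Without return, $j$ ranges over $1,\ldots,S$ and $y_S=N$ is required; the problem is feasible exactly when $CS\geq N$. With return, $j$ ranges over all positive integers and $y_j\to N$ is required.

User $u\in(0,N)$ arrives at time $\bar\tau(u)$ and takes the departure $j(u)=\min\{j\colon y_j\geq u\}$. The two objectives are
\begin{align}
\gmax(\dd,\yy)&=\sup_{j\colon x_j>0}\big(d_j-\tau(y_{j-1})\big),\notag\\
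\gave(\dd,\yy)&=\frac1N\int_0^N\big(d_{j(u)}-\bar\tau(u)\big)\,du=\frac1N\sum_jd_jx_j-\frac1N\int_0^N\bar\tau(u)\,du.\label{eq:ave}
\end{align}
All waiting times are nonnegative by (iii). The last integral does not depend on the solution, so minimizing $\gave$ amounts to minimizing $\sum_jd_jx_j$. We write $OPT$ for the infimum of the objective, and never need it to be attained.

\subsection{Computational model}
We keep the model of~\cite{DM}. The data $C,T,D,\nu,\pi$ are constants, and the $O(\cdot)$ notation hides no dependence on $S$ or on the accuracy. Arithmetic operations, including integer parts, have unit cost. So has each evaluation of $D$, of $\tau$, of $\bar\tau$, and of $a\mapsto\sup\{y\colon\bar\tau(y)+\nu y\leq a\}$. The last map is used only for Theorem~\ref{thm:1}.

\section{Main results}

Theorems~\ref{thm:1}, \ref{thm:2} and~\ref{thm:3} imply the theorems of~\cite{DM} bearing the same numbers. The proofs occupy the remaining sections and use no outside result.

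\subsection{When return is not allowed}
Assume that $CS\geq N$.

\begin{theorem}\label{thm:1}
Given $\rho\in(0,\frac12]$, one can find in time $O(S\log\frac1\rho)$ a feasible solution of \Pmn{} of value at most $OPT+\rho$.
\end{theorem}

Here the algorithm is that of~\cite{DM}, and we only replace their compactness argument by an induction. The next statement is the main one. Its whole proof is in Section~\ref{sec:ave}.

\begin{theorem}\label{thm:2}
Given a positive integer $M$, one can find in time $O(SM^3)$ a feasible solution of \Pan{} of value at most $OPT+(2+\nu)C/M$.
\end{theorem}

In~\cite{DM}, the running time is the same, the error is $O(S^2/M)$, and $D$ must have right derivatives bounded below by a positive constant.

\subsection{When return is allowed}
Assume that $\pi>0$. We first limit the number of trips.

\begin{proposition}\label{prop:K}
There is an integer $K$, depending only on $C,T,N,\nu,\pi$, such that requiring $y_{KS}=N$ changes the optimal value of neither \Pmr{} nor \Pavr.
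\end{proposition}

\begin{theorem}\label{thm:3}
Given a positive integer $M$, one can find, for each of \Pmr{} and \Pavr, a feasible solution of value at most $OPT+O(1/M)$ in time $O(\beta^SM^{S+2})$, where $\beta$ depends only on $C,T,N,\nu,\pi$.
\end{theorem}

For \Pmr, the bounds in~\cite{DM} are $O(S^2/M)$ for the error and $O(\beta^{3S}M^{3S+2})$ for the time, under the same assumption on the derivatives. Proposition~\ref{prop:K} is then a variant of their Proposition~3. For \Pavr, they leave both questions open.

\section{When return is not allowed}

\subsection{Minimizing the maximum waiting time}

\subsubsection{The algorithm}
For $h\geq0$ and $y\in[0,N]$, let
\[
\varphi_h(y)=\max\big\{z\in[0,N]\colon z\leq y+C\ \text{ and }\ \bar\tau(z)+\nu z\leq h+\tau(y)+\nu y\big\}.
\]
This set contains $y$, and it is closed because $\bar\tau$ is lower semicontinuous by~\eqref{eq:inv}. The map $\varphi_h$ is nondecreasing and is evaluated in constant time. Put $z_0=0$ and $z_j=\varphi_h(z_{j-1})$, and \emph{accept} $h$ if $z_S=N$. Bisect $[0,T+\nu C]$, keeping the lower half when the midpoint is accepted and the upper half otherwise, until the length is at most $\rho$. For the upper endpoint $h$, output the cumulative loads $z_j$ and the times $h+\tau(z_{j-1})$.

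\subsubsection{Proof of Theorem~\ref{thm:1}}
If $h$ is accepted, these loads and times satisfy (i)--(iii) and have value $h$. Conversely, let $(\dd,\yy)$ be feasible with value at most $h$. Then $y_j\leq\varphi_h(y_{j-1})$: this is trivial if $x_j=0$, and otherwise follows from (i) and $\bar\tau(y_j)+\nu x_j\leq d_j\leq h+\tau(y_{j-1})$. By induction $y_j\leq z_j$, so $h$ is accepted. In particular $T+\nu C$ is accepted, as all shuttles can leave at that time. Throughout the search, the upper endpoint is thus accepted and the lower one is at most $OPT$. There are $O(\log\frac1\rho)$ tests, each taking time $O(S)$.\qed

\subsection{Minimizing the average waiting time}\label{sec:ave}

\subsubsection{The algorithm}
Let $\eta=C/M$, and write $\up{t}=\eta\lceil t/\eta\rceil$. Times and cumulative loads are taken respectively in
\[
\Theta=\big\{0,\eta,\ldots,\up{T+\nu C}\big\}\qquad\text{and}\qquad Y=[0,N]\cap\big\{k\eta,\ D(k\eta)+qC\colon k,q\in\Z_{\geq0}\big\}.
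\]
Both sets have $O(M)$ elements, since $D$ is constant after $T$ and only $q\leq N/C$ matters. The set $Y$ contains $0$ and $N$, and it is closed under $y\mapsto\min(y+C,N)$.

Consider the directed graph on $\Theta\times Y$ with the following arcs, loops included. For each vertex $(d,y)$ and each $y'\in Y\cap[y,y+C]$, there is an arc to $(d',y')$, where
\[
d'=\max\big(d,\up{\bar\tau(y')+\nu(y'-y)}\big).
\]
Its weight is $d'(y'-y)$. Call a walk \emph{complete} if it has $S$ arcs, starts at $(0,0)$ and ends in $\Theta\times\{N\}$. The algorithm outputs the vertices $(d_j,y_j)$, $1\leq j\leq S$, of a complete walk of minimum weight. As there are $O(M^3)$ arcs, dynamic programming on the length finds this walk in time $O(SM^3)$.

\subsubsection{Proof of Theorem~\ref{thm:2}}
Given $\yy$ satisfying (i), let $\hat y_j$ be the least element of $Y$ that is at least $y_j$, and let $\hat x_j=\hat y_j-\hat y_{j-1}$. This rounding fixes $0$ and $N$.

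\begin{lemma}\label{lem:round}
We have $0\leq\hat x_j\leq C$, $\ \hat x_j\leq x_j+\eta$, and $\bar\tau(\hat y_j)\leq\bar\tau(y_j)+\eta$.
\end{lemma}

\begin{proof}
Rounding preserves order, so $\hat x_j\geq0$. Let $t=\up{\bar\tau(y_j)}$. The three numbers
\[
\min(\hat y_{j-1}+C,N),\qquad\min(\up{y_j},N),\qquad D(t)
\]
belong to $Y$ and are at least $y_j$, the last one by~\eqref{eq:inv}. Hence each is at least $\hat y_j$. The first gives $\hat x_j\leq C$. The second gives $\hat x_j\leq y_j+\eta-y_{j-1}$. The third gives $\bar\tau(\hat y_j)\leq t$.
\end{proof}

By the definition of the arcs, every complete walk is a feasible solution, and its weight is $\sum_jd_jx_j$. The output therefore minimizes $\gave$ among complete walks. It remains to show that, for every feasible $(\dd,\yy)$, some complete walk is at most $\delta=(2+\nu)\eta$ worse.

By Lemma~\ref{lem:round}, there is a complete walk with cumulative loads $\hat\yy$. By the same lemma, (iii) and (ii), its times satisfy
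\[
\hat d_j=\max_{1\leq i\leq j}\up{\bar\tau(\hat y_i)+\nu\hat x_i}\leq\max_{1\leq i\leq j}\big(\bar\tau(y_i)+\nu x_i\big)+\delta\leq d_j+\delta.
\]
Since $\hat\yy\geq\yy$, user $u$ now takes a departure $\hat\jmath(u)\leq j(u)$, and so leaves at time
\begin{equation}\label{eq:user}
\hat d_{\hat\jmath(u)}\leq\hat d_{j(u)}\leq d_{j(u)}+\delta.
\end{equation}
Averaging over $u$ gives $\gave(\hat\dd,\hat\yy)\leq\gave(\dd,\yy)+\delta$.\qed

\section{When return is allowed}

The same rounding works. The graph now remembers the last $S$ departure times, and the delay grows by $O(\eta)$ with each trip. We keep $\eta$ and $Y$, take $K$ from Proposition~\ref{prop:K}, and write $r_j=\lceil j/S\rceil$ for the trip number of departure $j$.

\subsection*{The algorithm}
Given $\yy$ satisfying (i), define its \emph{earliest times} by $d_j=-\infty$ for $j\leq0$ and
\begin{equation}\label{eq:early}
d_j=\up{\max\big(d_{j-1},\ \bar\tau(y_j)+\nu x_j,\ d_{j-S}+\pi+\nu x_j\big)}\qquad\text{for }j\geq1.
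\end{equation}
By induction, they form the coordinatewise least sequence of multiples of $\eta$ satisfying (ii)--(iv). With $L=\up{T+\pi+\nu C}$, the sequence $(r_jL)$ satisfies these constraints. The first $KS$ earliest times are therefore at most $KL$.

The vertices of the graph are the tuples $(t_1,\ldots,t_S,y)\in\{-\infty,0,\eta,\ldots,KL\}^S\times Y$. For each $y'\in Y\cap[y,y+C]$, there is an arc to $(t_2,\ldots,t_S,t',y')$, where
\[
t'=\up{\max\big(t_S,\ \bar\tau(y')+\nu(y'-y),\ t_1+\pi+\nu(y'-y)\big)},
\]
provided that $t'\leq KL$. Consider the walks with $KS$ arcs from $(-\infty,\ldots,-\infty,0)$ to a vertex with $y=N$. They describe exactly the sequences $\yy$ in $Y$ satisfying (i) and $y_{KS}=N$, with their earliest times. Each is thus a feasible solution, whose departures after the $KS$th are empty and timed by~\eqref{eq:early}.

For \Pmr, give an arc the weight $t'-\tau(y)$ if $y'>y$ and $0$ otherwise, and output a walk whose largest weight is minimum. For \Pavr, give it the weight $t'(y'-y)$, and output a walk of minimum total weight. In both cases, the output is the best solution described by a walk.

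\subsection*{Proof of Theorem~\ref{thm:3}}
There are $O((bM)^SM^2)$ arcs for some constant $b$. Dynamic programming makes $KS$ passes and spends time $O(S)$ per arc in each. The total is $O(\beta^SM^{S+2})$ with $\beta=2b$.

Let $(\dd,\yy)$ be feasible with $y_{KS}=N$. Round $\yy$ to $\hat\yy$ as before, and let $\hat\dd$ be the earliest times of $\hat\yy$. Set
\[
e_j=\up{d_j}+r_j\kappa\eta,\qquad\text{where }\kappa=\lceil\nu\rceil+1.
\]
These multiples of $\eta$ satisfy (ii). They also satisfy (iii) and (iv) for $\hat\yy$, since Lemma~\ref{lem:round} gives
\begin{gather*}
e_j\geq d_j+(1+\nu)\eta\geq\bar\tau(\hat y_j)+\nu\hat x_j,\\
e_j-e_{j-S}\geq d_j-d_{j-S}+(\kappa-1)\eta\geq\pi+\nu\hat x_j\qquad(j>S).
\end{gather*}
Hence $\hat d_j\leq e_j\leq d_j+\delta$ for $j\leq KS$, where now $\delta=(1+K\kappa)\eta=O(1/M)$.

If $\hat x_j>0$, then $x_j>0$ and $\hat d_j-\tau(\hat y_{j-1})\leq d_j-\tau(y_{j-1})+\delta$. So $\gmax$ increases by at most $\delta$. By~\eqref{eq:user}, the same holds for $\gave$. The solution $(\hat\dd,\hat\yy)$ is described by a walk, and Proposition~\ref{prop:K} allows $(\dd,\yy)$ to be chosen with value arbitrarily close to $OPT$.\qed

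\begin{remark}
The text of~\cite{DM} forbids overtaking at all times, but the program displayed there for returning shuttles lists (ii) only for $j\leq S$. Our proof for \Pmr{} covers that reading too: drop the term $d_{j-1}$ from~\eqref{eq:early} when $j>S$, and accordingly drop the first term of the maximum defining $t'$ after the $S$th pass.
\end{remark}

\section{Proof of Proposition~\ref{prop:K}}

The solution $y_j=\min(jC,N)$, $d_j=T+j(\pi+\nu C)$ is feasible. For both objectives, its value is less than $B=T+(N/C+1)(\pi+\nu C)$. Set
\[
K_0=\lceil T/\pi\rceil+\lceil2N/C\rceil\qquad\text{and}\qquad K=K_0+\left\lceil\frac{\max(B,\ 2NB/C,\ \nu N)}\pi\right\rceil.
\]
It is enough to turn a feasible $(\dd,\yy)$ of value at most $B$ into one that is no worse and has $y_{KS}=N$. By (iii) and (iv),
\begin{equation}\label{eq:late}
d_j-\nu x_j\geq(r_j-1)\pi.
\end{equation}
A user who takes a departure $j>KS$ thus waits at least $K\pi-T>\max(B,2NB/C)$.

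\subsection*{Maximum waiting time}
There can be no such user, so $y_{KS}=N$ already.

\subsection*{Average waiting time}
The amount $\varepsilon=N-y_{KS}$ of such users satisfies $\varepsilon\cdot2NB/C\leq NB$, so $\varepsilon\leq C/2$. At least $2N/C$ indices $i$ satisfy $\lceil T/\pi\rceil<r_i\leq K_0$, and one of them has $x_i\leq C/2$ because the loads sum to $N$. Add $\varepsilon$ to this load $x_i$, empty all departures $j>KS$, and delay all departures $j\geq i$ by $\nu\varepsilon$. Denote the new loads and times by $x'_j$ and $d'_j$.

The first $KS$ loads now sum to $N$, and (i) and (ii) hold. For $j\geq i$, we have $d'_j-\nu x'_j\geq d_j-\nu x_j\geq T$ by~\eqref{eq:late}, so (iii) holds. No difference $d_j-d_{j-S}$ decreases, and the only load that grows is $x_i$, for which this difference grows by $\nu\varepsilon$ if $i>S$. So (iv) holds.

Finally, (iv) and (ii) give $d_{KS+1}\geq d_{K_0S+1}+(K-K_0)\pi\geq d_i+\nu N$. Therefore
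\[
\sum_jd'_jx'_j\leq\sum_jd_jx'_j+\nu\varepsilon N\leq\sum_jd_jx_j+\varepsilon\,(d_i-d_{KS+1}+\nu N)\leq\sum_jd_jx_j,
\]
and $\gave$ has not increased, by~\eqref{eq:ave}.\qed

\begin{thebibliography}{9}

\bibitem{DM} L.~Daudet and F.~Meunier, \emph{Minimizing the waiting time for a one-way shuttle service}, arXiv:1706.01733, 2017.

\bibitem{FK} M.~Florian and M.~Klein, \emph{Deterministic production planning with concave costs and capacity constraints}, Management Science \textbf{18} (1971), 12--20.

\bibitem{Hu} V.~F. Hurdle, \emph{Minimum cost schedules for a public transportation route, I: Theory}, Transportation Science \textbf{7} (1973), 109--137.

\bibitem{Ne} G.~F. Newell, \emph{Dispatching policies for a transportation route}, Transportation Science \textbf{5} (1971), 91--105.

\bibitem{Sa} S.~Sahni, \emph{Algorithms for scheduling independent tasks}, Journal of the ACM \textbf{23} (1976), 116--127.

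\end{thebibliography}

\end{document}
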